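# A Concavity Result for Network Design with Correlated Link Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Links that share a path carry correlated traffic, and the correlations change with the routing. We study network design under the joint requirement that, with probability at least $q$, no link is overloaded. For Gaussian traffic whose mean and covariance are affine in the routing, freely chosen continuous capacities, a concave design cost and $1/2\le q<1$, we prove that the minimum cost is a concave function of the routing on every network. Single path routing is therefore optimal. Concavity can fail for every $q<1/2$. The main step is a property of the multivariate normal distribution: the least cost, at positive linear prices, of meeting a joint chance constraint at level $\Phi(z)$, $z\ge 0$, is jointly concave in the covariance matrix and $z^2$. The proof combines the Hodge–Riemann relations for polytopes with a maximum principle for the heat equation.

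**Key words:** Multicommodity network, concave costs, joint chance constraint, Gaussian measure.

## 1. The Network Design Problem

Let a network have $n$ links. Commodity $k$ offers traffic $t_k$ and may use a finite set of paths $P_k$. A *routing* $h$ and its link *loads* $f=f(h)$ satisfy

$$\sum_{\mu\in P_k}h_\mu=t_k,\qquad h_\mu\ge0,\qquad f_e=\sum_{\mu\ni e}h_\mu. \tag{1}$$

The set $\Omega$ of routings is a product of simplices, whose vertices are the single path routings. If $F(h,c)$ is the cost of using routing $h$ with capacities $c$, and $S$ is the set of admissible pairs, then designing the network amounts to minimizing

$$H(h)=\inf\{F(h,c)\mid (h,c)\in S\}. \tag{2}$$

When $H$ is concave, no commodity needs to be split and the methods of concave minimization become available [7, 9].

Ketabi and Salzborn [11] asked how generally this concavity holds. They proved it for concave design costs when performance depends essentially on the ratios $f_e/c_e$. Their proof writes the capacity vector of a mixed routing as an average of capacity vectors for the routings being mixed, by rescaling each link separately. They noted that their conditions usually fail when capacity is a physical quantity, such as a number of circuits.

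This paper treats physical capacities under a performance measure that involves the joint distribution of the traffic on all links. We keep the averaging idea of [11]. Rescaling no longer produces the required capacity vectors, and our task is to show that they nevertheless exist.

## 2. Networks with a common grade of service

Suppose the traffic on path $\mu$ comes from many independent sources. The usual model [8] takes it to be normal, with mean $h_\mu$ and variance $\kappa_\mu h_\mu$, independently for different paths. The vector of link traffic is then $f+Z$, where $Z$ is centred Gaussian with covariance

$$\Sigma_{ee'}(h)=\sum_{\mu\ni e,e'}\kappa_\mu h_\mu. \tag{3}$$

With vector inequalities read componentwise, the probability that no link is overloaded is

$$\pi(h,c)=\Pr(f+Z\le c). \tag{4}$$

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put $\sigma_e^2=\Sigma_{ee}$. A separate requirement for each link gives the familiar concave rule $c_e=f_e+z\sigma_e$, which also underlies risk pooling in inventory theory [5, 15]. If the links are treated as independent, then $\pi$ depends only on the ratios $(c_e-f_e)/\sigma_e$, and these can be held fixed in the manner of [11].

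The true probability (4) is not a function of such ratios. Take two consecutive pairs of parallel links. Dividing a commodity equally over two disjoint paths, or equally over all four paths, gives the same $f_e$ and $\sigma_e$ but different values of $\pi$.

For fixed $\Sigma$, the constraint $\pi\ge q$ is convex in $c$ by Prékopa's theorem [13], and $\Phi^{-1}(\pi)$ is concave in $c$ by Ehrhard's inequality [4]. The closest results on varying $\Sigma$ concern monotonicity. Slepian [16] proved monotonicity in the correlations, and Fogarty [6] proved monotonicity in the matrix order above the median. We know of no earlier concavity result for the cost of the joint constraint.

## 3. The Concavity Result

We first state the assumptions and the theorem, and then reduce the theorem to a statement about a quadratic form.

### 3.1. ASSUMPTIONS

1. The link traffic is Gaussian with mean $f(h)$ and a covariance $\Sigma(h)$ that is affine in $h$. The matrix may be singular, and its entries may have either sign.
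2. Capacities are nonnegative real numbers. The only constraint is $\pi(h,c)\ge q$, where $1/2\le q<1$.
3. The design cost $X(c)$ is nonnegative and concave. It need not be separable.
4. The total cost is $F(h,c)=Y(h)\,G(\pi(h,c))+X(c)$. Here $Y\ge0$ is concave and $G\ge0$ is any nonincreasing function on $[q,1]$, possibly zero.

### 3.2. THE CONCAVITY THEOREM

THEOREM 1. *Under Assumptions 1–4, $H$ is concave on $\Omega$, and some single path routing minimizes it. If $G=0$, then $H$ is jointly concave in $h$ and $(\Phi^{-1}(q))^2$.*

For positive semidefinite $\Sigma$ and $z\ge0$, define the set of adequate safety margins

$$C(\Sigma,z)=\{x\in\mathbb R^n\mid \Pr(Z\le x)\ge\Phi(z)\},\qquad Z\sim N(0,\Sigma).$$

This set is nonempty, closed and convex [13]. It lies in $\mathbb R^n_+$ because $\Phi(z)\ge1/2$.

THEOREM 2. *Let $\Sigma^1,\Sigma^2$ be positive semidefinite, let $z_0,z_1,z_2\ge0$ and $0<\lambda<1$, and suppose that*

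$$\Sigma^0=\lambda\Sigma^1+(1-\lambda)\Sigma^2,\qquad z_0^2=\lambda z_1^2+(1-\lambda)z_2^2 .$$

*Then*

$$C(\Sigma^0,z_0)\subseteq\lambda\, C(\Sigma^1,z_1)+(1-\lambda)\,C(\Sigma^2,z_2). \tag{5}$$

*Equivalently, for every vector $\gamma$ with positive components, the function*

$$g(\Sigma,y)=\min\{\gamma\cdot x\mid x\in C(\Sigma,\sqrt y)\}$$

*is jointly concave in positive semidefinite $\Sigma$ and $y\ge0$.*

*Proof of Theorem 1.* Let $h^0=\lambda h^1+(1-\lambda)h^2$, let $c^0$ be admissible for $h^0$, and put $\pi^0=\pi(h^0,c^0)$. There are $x^1,x^2\ge0$ such that

$$c^0-f(h^0)=\lambda x^1+(1-\lambda)x^2,\qquad \pi(h^i,f(h^i)+x^i)\ge\pi^0 .$$

If $\pi^0<1$, this is (5) with all $z_i=\Phi^{-1}(\pi^0)$. If $\pi^0=1$, all three covariances vanish and we take $x^1=x^2$.

Put $c^i=f(h^i)+x^i$. Then $c^0=\lambda c^1+(1-\lambda)c^2$, and

$$\begin{aligned}\lambda H(h^1)+(1-\lambda)H(h^2)&\le[\lambda Y(h^1)+(1-\lambda)Y(h^2)]\,G(\pi^0)+\lambda X(c^1)+(1-\lambda)X(c^2)\\&\le F(h^0,c^0).\end{aligned}$$

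Taking the infimum over $c^0$ proves concavity. A concave function on a polytope is minimized at a vertex. When $G=0$, the same argument with different $z_i$ gives the last assertion. ∎

### 3.3. REDUCTION TO AN INDEX THEOREM

Let $\mathcal D$ be the space of constant coefficient differential operators

$$T=\beta+b\cdot\partial+\sum_{i,j}U_{ij}\partial_i\partial_j,\qquad U\text{ symmetric}.$$

We write $\beta(T)$ and $b(T)$ when the operator must be specified. A $C^4$ function $p$ and a point $x$ determine a symmetric form on $\mathcal D$:

$$Q(T,T')=(TT'p)(x),\qquad Q(T)=Q(T,T).$$

The *index* of a form is its number of negative eigenvalues. An upper bound on the index is preserved under limits. Also, if a form $B$ has index at most $n$ and is negative definite on an $n$-dimensional subspace $\mathcal N$, then

$$\max_{M\in\mathcal N}B(T+M)\ge0\quad\text{for every }T, \tag{6}$$

since otherwise $T$ and $\mathcal N$ would span a negative definite subspace of dimension $n+1$.

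For $0<p<1$, put $R=\Phi^{-1}(p)$, $\varphi=\varphi(R)$ and $w=1+R^2$, and define

$$\theta(p)=p+\frac{R\varphi}{w},\qquad\text{so that}\qquad\theta'(p)=\frac2{w^2},\quad\theta''(p)=-\frac{8R}{\varphi w^3}. \tag{7}$$

The function $\theta$ increases from $0$ to $1$, and $\theta(p)>p$ exactly when $p>1/2$.

THEOREM 3. *Let $p$ be the distribution function of $N(0,\Sigma)$ on $\mathbb R^n$, with $\Sigma$ positive definite. At every point, the form $Q(T)-\theta(p)\beta^2$ has index at most $n$.*

This is proved in Section 4. To deduce Theorem 2 we need a continuity statement.

LEMMA 1. *Let $\gamma>0$, let $Z_j$ converge in law to a Gaussian vector $Z$, and let $q_j\to q\in(0,1)$. Then*

$$\min\{\gamma\cdot x\mid\Pr(Z_j\le x)\ge q_j\}\to\min\{\gamma\cdot x\mid\Pr(Z\le x)\ge q\}.$$

*Proof.* Let $x$ be optimal for the limit problem, and let $\varepsilon>0$. The variable $\max_e(Z_e-x_e)$ has connected support, so $\Pr(Z<x+\varepsilon\mathbf 1)>q$. Hence $x+\varepsilon\mathbf 1$ is feasible for large $j$.

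By tightness, the feasible sets are uniformly bounded below, so the optimal points $x_j$ are bounded. Each of their limit points is feasible for $Z$, by the portmanteau theorem. ∎

*Proof of Theorem 2.* By Lemma 1, $g$ is continuous, so it suffices to prove concavity where $\Sigma$ is positive definite and $y=z^2>0$. Let $p$ be the distribution function and let $x$ be optimal, so that $p(x)=\Phi(z)$. Consider a line $(\Sigma+2\tau U,\ y+\tau y_1)$. Along it the required probability is

$$\Phi\big(\sqrt{y+\tau y_1}\big)=\Phi(z)+\tau a-\frac{\tau^2a^2}{2r}+O(\tau^3), \tag{8}$$

where $a=\varphi(z)y_1/(2z)$ and $r=z\varphi(z)/(1+z^2)=\theta(p)-p>0$.

Let $T=b\cdot\partial+\sum U_{ij}\partial_i\partial_j$, with $b$ still to be chosen. By the heat equation, the distribution function of $N(0,\Sigma+2\tau U)$ at $x+\tau b$ equals

$$p(x)+\tau\,Tp(x)+\tfrac12\tau^2\,T^2p(x)+O(\tau^3). \tag{9}$$

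At $T+\beta$, the form in Theorem 3 has the value $T^2p+2\beta\,Tp-r\beta^2$. It is negative definite on the $n$-dimensional space

$$\{\beta+b'\cdot\partial\mid b'\cdot\nabla p=0\},$$

because $\nabla^2\log p$ is negative definite (Lemma 2(a) below). Since $\nabla p>0$, we can start with some $b$ for which $Tp=a$. By (6), we can then adjust $b$, keeping $Tp=a$, so that $T^2p+2\beta a-r\beta^2\ge0$ for some $\beta$. This implies $T^2p\ge-a^2/r$.

Comparing (8) and (9), the point $x+\tau b$ becomes feasible after adding $O(|\tau|^3)\mathbf 1$. Along the line, therefore,

$$g(\tau)+g(-\tau)-2g(0)\le O(|\tau|^3).$$

A continuous function whose upper second symmetric derivative is everywhere nonpositive is concave. Thus $g$ is concave.

The right side of (5) is a closed convex subset of $\mathbb R^n_+$, stable under increasing coordinates. A point outside it can be strictly separated from it by some $\gamma\ge0$, and hence by a nearby $\gamma>0$. Concavity of $g$ rules this out for points of $C(\Sigma^0,z_0)$, which proves (5). Conversely, (5) plainly implies concavity of $g$. ∎

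## 4. Proof of the index theorem

We first bound the index of $Q$ itself, using polytopes. We then use a maximum principle to show that subtracting $\theta(p)\beta^2$ creates no further negative eigenvalue. The first step is related in spirit to the matrix-valued Prékopa theorem [3, 14]. The second borrows the use of heat flow from Borell [1] and the null vector argument from Hamilton [10].

Three published results are needed.

* **Ehrhard [4].** For a nondegenerate Gaussian vector $Z$, the function $K\mapsto\Phi^{-1}(\Pr(Z\in K))$ is concave under Minkowski combinations of convex sets with nonempty interior.
* **Brascamp and Lieb [2].** A probability density proportional to $e^{-\psi}$, with $\psi\in C^2$ and $\nabla^2\psi$ positive definite, has covariance at most $\mathrm E(\nabla^2\psi)^{-1}$.
* **McMullen [12] and Timorin [17]** (see [18, Theorem 3.2]). Let $P\subset\mathbb R^m$, $m\ge4$, be a simple polytope. Let $V$ be the homogeneous polynomial of degree $m$ that gives the volume of nearby polytopes with the same facet normals in terms of their support numbers. Let $\omega$ denote differentiation along the support vector of $P$. If $\alpha$ is a homogeneous second order operator with constant coefficients, then

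$$\alpha\,\omega^{m-3}V=0\quad\Longrightarrow\quad\alpha^2\omega^{m-4}V\ge0. \tag{10}$$

### 4.1. THE HEAT FLOW

Write $\Sigma=\sum_{k=1}^nv_kv_k^{\mathsf T}$, and put

$$\Delta=\sum_k\partial_{v_k}^2,\qquad\|\nabla u\|^2=\sum_k(\partial_{v_k}u)^2.$$

Let $Z\sim N(0,\Sigma)$. Let $W$ be independent of $Z$, with the Gumbel distribution function $\exp(-\sum_ee^{-x_e})$. For the rest of this section,

$$p(x,t)=\Pr\big(W+\sqrt{2t}\,Z\le x\big),\qquad t\ge0.$$

This function is smooth up to $t=0$, takes values in $(0,1)$, and satisfies $\partial_tp=\Delta p$.

LEMMA 2.

(a) *The matrix $\nabla^2\log p$ is negative definite. The same holds for the distribution function of $Z$.*

(b) *For every $b$, $\ \partial_b^2p\le-(R/\varphi)(\partial_bp)^2$.*

(c) $\sum_e|\partial_ep|\le p\log(1/p)$.

*Proof.* (a) Let $p_0$ be a positive distribution function with $\nabla^2\log p_0$ negative definite. The logarithm of its convolution with a nondegenerate $N(0,\Lambda)$ has Hessian $\Lambda^{-1}(\Gamma-\Lambda)\Lambda^{-1}$. Here $\Gamma$ is the covariance of the density proportional to

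$$p_0(u)\exp\big(-\tfrac12(x-u)^{\mathsf T}\Lambda^{-1}(x-u)\big).$$

The Brascamp–Lieb inequality gives $\Gamma\preceq\mathrm E(\Lambda^{-1}-\nabla^2\log p_0)^{-1}\prec\Lambda$. Apply this to $p_0=p(\cdot,0)$, and to $p_0=\prod_e\Phi(x_e/\sqrt\varepsilon)$ with $\Lambda=\Sigma-\varepsilon I$ and $\varepsilon$ small.

(b) Each $W_e$ is a limit in law of normalized maxima of independent normal variables. Hence $p(\cdot,t)$ is a pointwise limit of functions $\Pr(Z'_{ej}\le x_e\text{ for all }e,j)$ with $Z'$ nondegenerate Gaussian. By Ehrhard's inequality, $R$ is concave in $x$. Now use $\nabla^2p=\varphi\,(\nabla^2R-R\,\nabla R\,\nabla R^{\mathsf T})$.

(c) Equality holds at $t=0$. For $t>0$, apply Jensen's inequality to the concave function $p\log(1/p)$. ∎

### 4.2. A BOUND FROM POLYTOPES

LEMMA 3. *The form $Q$ of $p(\cdot,t)$ has index at most $n$ at every point.*

*Proof.* Consider a simple polytope in $\mathbb R^m$ with $\ell$ facets. For a second order $\alpha$, the polynomial $\alpha\omega^{m-3}V$ is linear and invariant under translations of the polytope. It therefore lies in a space of dimension $\ell-m$.

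By (10), the form $\alpha^2\omega^{m-4}V$ is nonnegative on the kernel of $\alpha\mapsto\alpha\omega^{m-3}V$, which has codimension at most $\ell-m$. The operator $\omega^2$ is orthogonal to this kernel, and $\omega^mV>0$. Thus

$$\alpha\mapsto\alpha^2\omega^{m-4}V\ \text{ has index at most }\ \ell-m-1. \tag{11}$$

Let $B$ be an $n\times d$ matrix that has, for each $e$, at least five columns which are positive multiples of the $e$-th unit vector. For $m\ge d+6$, put

$$P_m(x)=\Big\{u\in\mathbb R^m_+\ \Big|\ \sum_ju_j\le m,\ \ B(u_1,\dots,u_d)^{\mathsf T}\le x\Big\}.$$

Its volume is a constant multiple of

$$p_m(x)=\int_{\mathbb R^d_+}1\{Bu\le x\}\,\rho_m(u)\,du,\qquad\rho_m(u)=\Big(1-\frac1m\sum_{j\le d}u_j\Big)_+^{m-d}.$$

For almost every $x$ and all $m$, the constraints active at any point of $P_m(x)$ have independent normals. Fix such an $x$. If $P_m(x)$ is empty, then $p_m$ vanishes near $x$. Otherwise $P_m(x)$ is simple and has at most $m+1+n$ facets. Each $x_e$ is then a support number, up to scale, or else does not affect the volume locally; in the latter case we read $\partial_e$ as zero.

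Split $T=T_0+T_1+T_2$ by order, and insert

$$\alpha=T_0\,\omega^2/m^2+T_1\,\omega/m+T_2$$

in (11). Euler's identity for homogeneous polynomials shows that the form

$$\sum_{i,j=0}^2\frac{(m-i-j)!}{(m-4)!\,m^{4-i-j}}\;T_iT_jp_m(x) \tag{12}$$

has index at most $n$. Its numerical coefficients tend to $1$ as $m\to\infty$.

To pass to the limit, suppose column $j$ of $B$ is $\kappa>0$ times the $e$-th unit vector. Integration by parts gives

$$\kappa\,\partial_e\!\int1\{Bu\le x\}\rho=\int1\{Bu\le x\}\frac{\partial\rho}{\partial u_j}+\int_{u_j=0}1\{Bu\le x\}\rho .$$

Use a fresh column for each differentiation. Every derivative of $p_m$ of order at most four becomes a fixed linear combination of such integrals, of derivatives of $\rho_m$ over faces of $\mathbb R^d_+$. These integrals are continuous in $x$, since a column remains unused for every $e$.

The derivatives of $\rho_m$ involved converge to those of $e^{-\sum u_j}$ and are dominated by a multiple of $e^{-\sum u_j/2}$. So (12) converges to the form $Q$ of the distribution function of $BE$, where $E$ is a vector of independent standard exponential variables. This form has index at most $n$ for almost every $x$, and by continuity for every $x$.

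Finally, $\sum_{j\le N}E_j/j$ is distributed as the maximum of $N$ independent standard exponentials. Thus $W+\sqrt{2t}Z$ is the limit in law of

$$\Big(\sum_{j\le N}\frac{E_{ej}}j-\log N\Big)_{e}+\sqrt{\frac{2t}N}\,\sum_kv_k\sum_{j\le N}(E'_{kj}-1),$$

with all the exponentials independent. These vectors are translates of vectors $BE$ of the kind just considered. The terms $E_{ej}/j$ with $j\le5$ form a fixed independent summand with distribution function $\prod_e(1-e^{-x_e})_+^5$, whose derivatives up to order four are bounded and continuous. The distribution functions therefore converge pointwise together with these derivatives, and the index bound passes to $p(\cdot,t)$. ∎

### 4.3. THE INITIAL CONDITION

LEMMA 4. *At $t=0$, the form $Q-\eta\beta^2$ is nondegenerate and has index $n$ whenever $0\le\eta<\theta(p)$.*

*Proof.* Fix $x$, and put $a_e=e^{-x_e}$ and $s=\sum_ea_e$, so that $p=e^{-s}$. With $a=a_e$, the ratios $\partial_e^jp/p$ for $j=1,\dots,4$ are

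$$a,\qquad a^2-a,\qquad a^3-3a^2+a,\qquad a^4-6a^3+7a^2-a.$$

Since $p$ is a product, the following operators, with coefficients frozen at $x$, form a $Q$-orthogonal basis of $\mathcal D$:

$$1,\qquad\partial_e-a_e,\qquad(\partial_e-a_e)(\partial_{e'}-a_{e'})\ \ (e<e'),\qquad\partial_e^2-(2a_e-1)\partial_e+a_e^2 .$$

The corresponding values of $Q/p$ are $1$, $-a_e$, $a_ea_{e'}$ and $2a_e^2$. So $Q$ is nondegenerate with index $n$. Summing $\beta(T)^2/Q(T)$ over this basis gives

$$\frac{\det(Q-\eta\beta^2)}{\det Q}=1-\frac\eta p\Big(1-s+\frac{s^2}2\Big).$$

It is therefore enough to show that

$$u(p)=\frac p{1-s+s^2/2}-\theta(p)\ge0,\qquad s=\log(1/p).$$

The function $u$ tends to zero at both ends of $(0,1)$. Its derivative is

$$u'(p)=\frac{s^2}{2(1-s+s^2/2)^2}-\frac2{w^2},$$

which has the sign of $R^2-\chi(s)$, where $\chi(s)=s-3+2/s$. There are four ranges.

* For $s\ge2$, we have $e^{-s}=\Phi(-|R|)\ge\varphi(|R|+1)\ge e^{-R^2-2}$. Hence $R^2\ge s-2\ge\chi(s)$.
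* For $1\le s\le2$, we have $\chi(s)\le0<R^2$.
* For $\log2\le s\le1$, the function $R^2-\chi(s)$ increases with $s$.
* For $s\le\log2$, we have $e^{-R^2/2}\ge2(1-e^{-s})\ge s/\log2$. Hence $R^2\le(2\log2)/s-2<\chi(s)$, where the last step uses $s+(2-2\log2)/s>1$.

As $p$ goes from $0$ to $1$, the function $u$ thus first increases and then decreases. So $u\ge0$. ∎

### 4.4. THE MAXIMUM PRINCIPLE

For $\varepsilon>0$, put

$$\zeta=e^{At}\sqrt{1+|x|^2},\qquad\eta=\theta(p)-\varepsilon\zeta,\qquad D=\varphi+R(p-\eta).$$

LEMMA 5. *There are constants $A,C>0$, depending only on $\Sigma$, such that wherever $\eta>0$ we have $D\ge\varphi/(Cw)$ and*

$$\frac{2R}D\|\nabla\eta\|^2-(\partial_t-\Delta)\eta\ \ge\ \varepsilon. \tag{13}$$

*Proof.* The constant $C$ may change from line to line, but it does not depend on $A$. The asymptotic expansion of the normal tail gives $p\log(1/p)\le C\varphi\sqrt w$ for all $R$. For $R\le0$ it also gives $p\le C\varphi/\sqrt w$ and $\varphi+Rp\ge\varphi/(Cw)$.

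Put $D_0=\varphi/w$. By (7), $D=D_0+R\varepsilon\zeta$. If $R\ge0$, then $D\ge D_0$. If $R<0$, then $D\ge\varphi+Rp$ because $\eta>0$. This proves the bound on $D$.

Write $\theta$ for $\theta(p(x,t))$. Lemma 2(c) and (7) give

$$\|\nabla\theta\|\le C\varphi w^{-3/2},\qquad(\partial_t-\Delta)\theta=-\theta''(p)\|\nabla p\|^2=\frac{2R}{D_0}\|\nabla\theta\|^2 .$$

The left side of (13) therefore equals

$$\varepsilon(\partial_t-\Delta)\zeta-\frac{2R^2\varepsilon\zeta}{DD_0}\|\nabla\theta\|^2-\frac{4R\varepsilon}D\sum_k\partial_{v_k}\theta\,\partial_{v_k}\zeta+\frac{2R\varepsilon^2}D\|\nabla\zeta\|^2 .$$

Both $\|\nabla\zeta\|$ and $|\Delta\zeta|$ are at most $C\zeta$. So the first term is at least $(A-C)\varepsilon\zeta$, and the next two are each at least $-C\varepsilon\zeta$.

The last term is nonnegative if $R\ge0$. If $R<0$, then $\varepsilon\zeta<\theta\le2p/w^2\le C\varphi w^{-5/2}$, so this term too is at least $-C\varepsilon\zeta$. Choose $A$ large and use $\zeta\ge1$. ∎

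*Proof of Theorem 3.* Fix $\varepsilon>0$ and a time horizon $\bar t$. For $\delta>0$, consider

$$\widetilde Q_{x,t}(T)=T^2p-\eta\beta^2+\delta e^t|U|^2,\qquad|U|^2=\sum_{i,j} U_{ij}^2 .$$

Call $(x,t)$ *regular* if this form is positive definite on a subspace of codimension $n$. Regularity is an open condition and implies index at most $n$. We show that, for small $\delta$, all points with $t\le\bar t$ are regular.

*Step 1: a first irregular point.* At a given point, let

$$\mathcal N=\{M=\beta+b\cdot\partial\mid Mp=0\}.$$

This space has dimension $n$. On it $Q(M)=p\,\partial_b^2\log p$, which is negative definite by Lemma 2(a). By Lemma 3, $Q\ge0$ on the $Q$-orthogonal complement of $\mathcal N$. The elements of that complement with $U=0$ are the constants, on which $Q$ is positive definite. Hence every point with $\eta\le0$ is regular. By Lemma 4, so is every remaining point with $t=0$.

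The irregular points with $t\le\bar t$ thus form a closed subset of the compact set $\mathcal K=\{\eta\ge0,\ t\le\bar t\}$, which does not depend on $\delta$. Suppose there is one, and choose $(x_0,t_0)$ with $t_0$ minimal. Then $t_0>0$, $\eta(x_0,t_0)>0$, and $\widetilde Q$ has index at most $n$ for all $t\le t_0$.

From now on, $\mathcal N$ is the space belonging to $(x_0,t_0)$. At this point $\widetilde Q$ is negative definite on $\mathcal N$, so its index is exactly $n$. Since the point is irregular, the kernel of $\widetilde Q$ contains some $T\ne0$. Denote its coefficients by $\beta,b,U$.

*Step 2: variations.* Let $\lambda_1,\dots,\lambda_n$ be real numbers, regarded as operators of order zero. By (6), for small $|s|$ and for $t\le t_0$ near $t_0$,

$$\max_{M\in\mathcal N}\widetilde Q_{x_0+sv_k,\,t}(T+s\lambda_k+M)\ge0,$$

with equality at $(s,t)=(0,t_0)$. Expansion to first order in $t$ gives $\partial_t\widetilde Q(T)\le0$. Expansion to second order in $s$ gives $\partial_{v_k}^2\widetilde Q(T)+2J_k\ge0$, where

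$$J_k=\max_{M\in\lambda_k+\mathcal N}\big[\,2(\partial_{v_k}\widetilde Q)(T,M)+\widetilde Q(M)\big].$$

Since $T^2p$ solves the heat equation, these inequalities combine to give

$$-\beta^2(\partial_t-\Delta)\eta+\delta e^{t_0}|U|^2\le2\sum_kJ_k . \tag{14}$$

For $M$ of order at most one, $\partial_{v_k}M$ belongs to $\mathcal D$ and has no constant term. The relation $\widetilde Q(T,\partial_{v_k}M)=0$ therefore reads

$$\partial_{v_k}MTp=-\delta e^{t_0}v_k^{\mathsf T}U\,b(M).$$

With $a_k=\beta\,\partial_{v_k}\eta$, we obtain

$$J_k=\max_{M\in\lambda_k+\mathcal N}\big[\,\widetilde Q(M)-2a_k\beta(M)-2\delta e^{t_0}v_k^{\mathsf T}U\,b(M)\big]. \tag{15}$$

*Step 3: the choice of $\lambda_k$.* Put $\xi=b(M)\cdot\nabla p$ and $\beta'=\beta(M)$. By Lemma 2(b),

$$\widetilde Q(M)-2a_k\beta'\le-\frac R\varphi\,\xi^2+2\xi\beta'+(p-\eta)\beta'^2-2a_k\beta'. \tag{16}$$

The right side is stationary at $(\xi,\beta')=(a_k\varphi/D,\ a_kR/D)$, where its value is $-Ra_k^2/D$. Choose

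$$\lambda_k=\frac{a_k(\varphi+Rp)}{pD}.$$

For $M\in\lambda_k+\mathcal N$ we have $\xi+p\beta'=p\lambda_k$. This is the line through the stationary point with direction $(-p,1)$. Along it, the quadratic coefficient on the right of (16) is $-p(\varphi+Rp)/\varphi-\eta<0$. Hence the left side of (16) is at most $-Ra_k^2/D$ throughout $\lambda_k+\mathcal N$.

The bracket in (15) is a quadratic function of $b(M)$. Its Hessian is negative definite and its linear coefficient is $O(|\beta|+\delta|U|)$, with bounds that are uniform on $\mathcal K$ and independent of $\delta$. Its maximizer is therefore $O(|\beta|+\delta|U|)$. Consequently

$$2\sum_kJ_k\le-\frac{2R}D\beta^2\|\nabla\eta\|^2+C_1\delta|U|\big(|\beta|+\delta|U|\big),$$

with $C_1$ independent of $\delta$.

*Step 4: the contradiction.* Combining this estimate with (13) and (14) gives

$$\varepsilon\beta^2+\delta|U|^2\le C_1\delta|U|\big(|\beta|+\delta|U|\big).$$

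If $C_1\delta\le1/2$ and $C_1^2\delta<2\varepsilon$, this forces $\beta=0$ and $U=0$. Then $Tp=\widetilde Q(T,1)=0$, so $T\in\mathcal N$. But $\widetilde Q$ is negative definite on $\mathcal N$, so $T=0$. This is a contradiction.

*Step 5: limits.* Let $\delta\to0$ and then $\varepsilon\to0$. It follows that $Q-\theta(p)\beta^2$ has index at most $n$ for all $x$ and $t$.

Rescaling $x$ acts on $\mathcal D$ by an invertible map that preserves $\beta$. The same bound therefore holds for the function

$$x\mapsto p(\sqrt{2t}\,x,t)=\Pr\big(Z+W/\sqrt{2t}\le x\big).$$

As $t\to\infty$, this function converges, with all its derivatives, to the distribution function of $Z$. ∎

## 5. Application of the result to circuits and to convex sets

Suppose that the numbers of offered calls in progress on the paths are independent Poisson variables with means $\nu h_\mu$. Let $H_\nu(h)$ be the least cost $\gamma\cdot c$ of integer numbers of circuits that accommodate all these calls with probability at least $q$.

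COROLLARY 1. *Fix the network, $\gamma>0$ and $1/2\le q<1$. As $\nu\to\infty$, the best single path routing costs at most $\min_\Omega H_\nu+o(\sqrt\nu)$.*

*Proof.* Integrality of $c$ costs nothing, because the traffic is integer valued. If $h_j\to h$ and $\nu_j\to\infty$, the centred link traffic divided by $\sqrt{\nu_j}$ converges in law to $N(0,\Sigma(h))$, where $\kappa_\mu=1$ in (3). Lemma 1 and compactness give, uniformly on $\Omega$,

$$H_\nu(h)=\nu\,\gamma\cdot f(h)+\sqrt\nu\,g\big(\Sigma(h),(\Phi^{-1}(q))^2\big)+o(\sqrt\nu).$$

The sum of the first two terms is concave by Theorem 2, so it is minimized at a vertex. ∎

Splitting traffic therefore gains nothing even on the scale $\sqrt\nu$ of the safety capacity.

Theorem 2 also has a geometric consequence, with no dependence on the dimension or on the number of factors.

COROLLARY 2. *Let $K\subseteq\mathbb R^{d_1}\times\dots\times\mathbb R^{d_r}$ be closed and convex, with standard Gaussian measure $q\in[1/2,1)$. Let $\lambda_1,\dots,\lambda_r>0$ have sum $1$. Then there are closed convex sets $K_i\subseteq\mathbb R^{d_i}$, each of standard Gaussian measure at least $q$, such that*

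$$\sqrt{\lambda_1}\,K_1\times\dots\times\sqrt{\lambda_r}\,K_r\subseteq K .$$

*Proof.* First let $K=\{u\mid\sum_ia_{ei}\cdot u_i\le x_e,\ e\le n\}$. Put $\Sigma^i_{ee'}=a_{ei}\cdot a_{e'i}/\lambda_i$. Repeated use of (5) gives $x=\sum_i\lambda_ix^i$ with $x^i\in C(\Sigma^i,\Phi^{-1}(q))$. The sets

$$K_i=\{u_i\mid a_{ei}\cdot u_i\le\sqrt{\lambda_i}\,x^i_e,\ e\le n\}$$

have the required properties.

A general $K$ is an intersection of countably many half-spaces. Apply the first case to the first $n$ of them. Since $0\le x^i_e\le x_e/\lambda_i$, all the $x^i_e$ converge along a diagonal subsequence. The measure bounds pass to the limit for each finite set of inequalities, and hence for all of them together. ∎

### 5.1. AN EXAMPLE

The bound $q\ge1/2$ in Theorem 1 cannot be lowered. Take one commodity, two parallel links, $\kappa_\mu=1$, $G=0$ and $X(c)=c_1$. Let $z=\Phi^{-1}(q)<0$, and let the offered traffic exceed $z^2$. Capacity on the second link is free, so

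$$H(h)=h_1+z\sqrt{h_1}\qquad\text{for }h_1>z^2 .$$

This function is strictly convex.

## 6. Discussion

For Gaussian traffic and a service probability of at least one half, concavity does not depend on treating the links as independent. It holds for the joint overload probability, whatever correlations the routing creates. The links may also be divided into disjoint groups, each with its own requirement of at least one half, since (5) can be applied to each group separately.

The search for an optimal design can thus be confined to single path routings. It remains a global optimization problem and may have many local optima. Unlike the objective in [11], $H$ depends on the path flows and not only on the link loads.

The proof uses the freedom to choose each capacity separately. It does not cover requirements on overlapping groups of links, delays in buffers, or the rate of lost calls in a network that rejects blocked calls. For Poisson traffic we have proved only the asymptotic statement of Corollary 1.
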